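# The Temperature Sets the Memory Size of Finite-Memory Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

StaQ is a variant of entropy-regularized Policy Mirror Descent that builds its policy from the last $M$ Q-functions, weighted by powers of a decay factor $\beta$. Its existing guarantees require the discarded weight $\beta^M$ to be of order $(1-\gamma)^2$ or smaller. In this paper, we show that the unchanged algorithm converges as soon as $M\beta^M$ is a small multiple of $\tau/\bar R$, the ratio of the entropy weight to the bound on the Q-functions. For a fixed reward bound and fixed regularization weights, this asymptotically halves the required memory as $\gamma\to1$. The convergence rate improves as well: it is globally linear, with a rate tending to $\max\{\beta,\gamma\}$ as $M$ grows, and eventually superlinear, with worst-case order exactly $2^{1/M}$. We also build finite three-action problems on which StaQ never approaches the optimum when its memory is slightly smaller. For fixed $\beta$, and $\tau$ at most the reward bound, this locates the memory threshold on three-action problems at $\beta^M\approx\max\{\tau/\bar R,(1-\gamma)^2\}$, up to logarithmic factors.

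## 1 Introduction

In Entropy-regularized Policy Mirror Descent (EPMD; Cen et al., 2022; Zhan et al., 2023), the logits of the policy are a geometrically weighted sum of every Q-function computed so far. When these are neural networks, the sum cannot be stored indefinitely. The paper *A Continual Learning Perspective to Entropy Regularized Deep Reinforcement Learning* (hereafter CLP) keeps $M$ terms and renormalizes their weights. The resulting algorithm, StaQ, plays

$$\pi_k\propto\exp\Big(\frac1\tau\sum_{i=0}^{M-1}w_i\,Q^{k-1-i}\Big),\qquad w_i=\frac{(1-\beta)\beta^i}{1-\beta^M},\tag{1}$$

where $Q^j$ is the regularized Q-function of $\pi_j$, and $Q^j:=0$ for $j<0$.

Deleting a Q-function breaks monotonic policy improvement. The analysis of CLP pays the horizon $1/(1-\gamma)$ twice for this: once to accumulate the deletion error along a trajectory, and once to accumulate it over iterations. We show that entropy regularization can remove the first factor. The deletion error is controlled by KL divergences to old policies. Along a trajectory, these divergences telescope, up to terms that past policy improvements pay for.

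This extends the main theorem of CLP in three ways. i) We prove convergence when $M\beta^M\lesssim\tau/\bar R$, a ratio of order $1-\gamma$ (Thm. 4.3). ii) We lower the limiting linear rate from $\beta+\gamma(1-\beta)$ to $\max\{\beta,\gamma\}$, and show that convergence is always eventually superlinear (Thm. 4.4). iii) We show that the memory size is optimal to leading order (Thm. 5.1 and Cor. 5.1.1). All our results assume exact policy evaluation.

## 2 Related work

**Finite-memory PMD.** The closest results are Thm. 4.4 of CLP, recalled in Sec. 3.1, and the later analysis of StaQ by Davey et al. (2026). The latter assumes $\beta^M<(1-\gamma)^3/(1+\gamma)^3$ and obtains a linear rate given by the root of a polynomial. This root is at least $\max\{\gamma,\gamma^{1/(2M)}\sqrt\beta\}$. Both conditions are independent of the reward scale, and both papers also treat evaluation errors.

**Rates of exact EPMD.** Cen et al. (2022) and Zhan et al. (2023) prove the rate $\beta+\gamma(1-\beta)$. Davey et al. (2026) obtain $\max\{\beta,\gamma\}$, following the value iteration analysis of Vieillard et al. (2020). For soft policy iteration, which is the case $M=1$, local quadratic convergence is known (Cen et al., 2022; Liu et al., 2024). The upper bound in Thm. 4.4 is a direct extension of the argument of Liu et al. (2024).

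**Proof techniques.** Tracking the Bellman residual of an average of value functions goes back at least to Tsitsiklis (2002). Step 2 of App. A.4 is a perturbed "be the leader" argument (Kalai & Vempala, 2005). Lem. 4.1 combines the Donsker–Varadhan inequality with a classical moment bound for log-likelihood ratios (see e.g. Yang & Barron, 1998). To our knowledge, the corrected residual of Thm. 4.2 and the construction of Sec. 5 are new.

## 3 Preliminaries

We consider a finite MDP $(S,A,R,P,\gamma)$ with $|A|\ge2$, $|R|\le R_{\mathrm x}$ and $\gamma\in(0,1)$. We write $h(p)=p\cdot\log p$, $D_{\mathrm{KL}}(p;p')=p\cdot\log(p/p')$ and $(Pv)(s,a)=\mathbb E[v(s')\mid s,a]$. Dot products are over actions, and inequalities between functions are pointwise. For $\tau>0$, the regularized Bellman operators are

$$T^\pi f=R+\gamma P[\pi\cdot f-\tau h(\pi)],\qquad T^\star f=R+\gamma P\Big[\max_{p\in\Delta(A)}p\cdot f-\tau h(p)\Big].$$

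Their fixed points are $Q^\pi$ and $Q^\star$, and the optimal policy is $\pi^\star\propto\exp(Q^\star/\tau)$. We let

$$\bar R:=\frac{R_{\mathrm x}+\gamma\tau\log|A|}{1-\gamma},\qquad L:=2+\frac{4\bar R}{\tau}.$$

Then $\|Q^\pi\|_\infty\le\bar R$ for every $\pi$, and $L\ge2/(1-\gamma)$ because $4\log 2\ge2$.

### 3.1 Weight corrected finite-memory EPMD

Fix $\beta\in(0,1)$ and $M\ge1$, and let $\pi_k$ follow Eq. 1, so that $\pi_0$ is uniform. We write $\rho:=\beta^M$ and $E_k:=\|Q^\star-Q^k\|_\infty$.

**Theorem 3.1** (CLP, Thm. 4.4). *If $\rho<\frac{(1-\gamma)^2(1-\beta)}{\gamma^2(3+\beta)+1-\beta}$, then $E_k\to0$.*

The accompanying bound in CLP is linear, with a rate tending to $\beta+\gamma(1-\beta)$ as $M\to\infty$.

## 4 Convergence with a smaller memory

We first find a substitute for policy improvement that survives deletion (Sec. 4.1), and then derive convergence rates from it (Sec. 4.2). All proofs are in App. A.

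### 4.1 A corrected Bellman residual

Let $q_j:=Q^j$ for $j\ge0$. For $j<0$, let $q_j:=-\bar R$ and let $\pi_j$ be uniform. Padding with this constant instead of $0$ does not affect Eq. 1. For $k\in\mathbb Z$, define the untruncated averages

$$F_k=(1-\beta)\sum_{j<k}\beta^{k-1-j}q_j,\qquad U_k=(1-\beta)\sum_{j<k}\beta^{k-1-j}\big[\pi_j\cdot q_j-\tau h(\pi_j)\big].$$

They are only used in the analysis. In this notation, $\pi_k\propto\exp\big(\frac{F_k-\rho F_{k-M}}{\tau(1-\rho)}\big)$. Let $\mu_k\propto\exp(F_k/\tau)$ and define, at each state,

$$G_k(p)=p\cdot F_k-\tau h(p)-U_k,\qquad B_k=\max_pG_k(p),\qquad K_k(p)=B_k-G_k(p)=\tau D_{\mathrm{KL}}(p;\mu_k).$$

Up to a padding term, $B_k$ is the Bellman residual of $U_k$. The definitions give

$$G_k(\pi_{k-1})=\beta\,G_{k-1}(\pi_{k-1}).\tag{2}$$

Without deletion we would have $\pi_k=\mu_k$, and Eq. 2 would give $B_k\ge\beta B_{k-1}$. To repair this inequality, we need to compare two divergences to a distant policy.

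**Lemma 4.1.** *Let $q,\mu\in\Delta(A)$ have full support, with $\max_a\log\frac q\mu-\min_a\log\frac q\mu\le L-2$. For all $p\in\Delta(A)$ and $\epsilon\in(0,1]$,*

$$\big|D_{\mathrm{KL}}(p;\mu)-D_{\mathrm{KL}}(q;\mu)-D_{\mathrm{KL}}(p;q)\big|\le\epsilon\,D_{\mathrm{KL}}(q;\mu)+\frac L\epsilon D_{\mathrm{KL}}(p;q).$$

We now add a small amount of divergence to old policies to the residual. With $\epsilon:=3L\rho$, $b:=\beta(1+\epsilon)$ and $a_n:=\epsilon\rho\,b^n$, let

$$D_k(p):=\sum_{n\ge0}a_nK_{k-M-n}(p),\qquad m_k:=G_k(\pi_k)+D_k(\pi_k).$$

**Theorem 4.2** (Corrected residual). *If $15LM\beta^M\le1$, then $m_k\ge B_k$ and $m_k\ge\beta m_{k-1}$ at every state and for every $k\in\mathbb Z$.*

Neither inequality has an error term, so nothing is lost when they are summed along a trajectory.

### 4.2 Convergence rates

**Theorem 4.3** (Convergence of StaQ). *Let $r\in(\max\{\beta,\gamma\},1)$ satisfy*

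$$15\,L\,M\Big(\frac\beta r\Big)^M\le\min\Big\{1,\ \frac{(r-\gamma)(r-\beta)^2}{1-r}\Big\}.\tag{3}$$

*Then, for all $k\ge0$,*

$$\|Q^\star-Q^k\|_\infty\le6\,\frac{1-\gamma}{r-\gamma}\,\bar R\,r^k.$$

*In particular, StaQ converges whenever $M\beta^M<\dfrac{\tau}{30(\tau+2\bar R)}$.*

Any $r\in(\max\{\beta,\gamma\},1)$ satisfies Eq. 3 for large $M$. To compare memory sizes, fix $\beta$, $\tau$, $R_{\mathrm x}$ and $|A|$, and let $\gamma\to1$.

| | Sufficient $M\log\frac1\beta$, to leading order | Linear rate as $M\to\infty$ |
|---|---|---|
| CLP | $2\log\frac1{1-\gamma}$ | $\beta+\gamma(1-\beta)$ |
| Davey et al. (2026) | $3\log\frac1{1-\gamma}$ | at least $\max\{\sqrt\beta,\gamma\}$ |
| Thm. 4.3 | $\log\frac1{1-\gamma}$ | $\max\{\beta,\gamma\}$ |

A memory of the size in the last row already permits $r=(1+\gamma)/2$. Moreover, the linear rate only describes a first phase.

**Theorem 4.4** (Superlinear convergence). *Let $M\ge1$ be arbitrary. If $E_k\le4\tau(1-\gamma)$ for all $k\ge k_0$, then*

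$$E_k\le8\tau(1-\gamma)\,2^{-2^{\lfloor(k-k_0)/M\rfloor}}\qquad\text{for all }k\ge k_0.$$

*Conversely, there are a two-state MDP and a constant $C$ such that $E_{nM}\ge\exp(-C2^n)$ for all $n\ge0$.*

This applies under the condition of either Thm. 3.1 or Thm. 4.3. After a burn-in independent of $\varepsilon$, accuracy $\varepsilon$ costs $O(M\log\log\frac1\varepsilon)$ iterations. Exact EPMD, in contrast, has a tight linear local rate (Liu et al., 2024).

## 5 A matching lower bound

The dependence on $\tau/\bar R$ in Thm. 4.3 is not an artifact of the proof.

**Theorem 5.1** (Non-convergence of StaQ). *For each $\beta\in(0,1)$ there is a constant $C_\beta$ with the following property. Let $|A|=3$, $\tau\le R_{\mathrm x}$, $M\ge2$ and*

$$\beta^M\ge C_\beta\max\{M\tau/\bar R,\ (1-\gamma)^2\}.$$

*Then there is a finite MDP with these parameters on which $E_k\ge\frac{R_{\mathrm x}}{6000(1-\gamma)}$ for all $k\ge0$.*

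In this MDP, a wrong decision travels forever around a ring of states. Two consecutive errors are arranged to cancel in the logits of an auxiliary state. When the older one is deleted, the cancellation fails. A self-loop amplifies the resulting mistake, which sustains the error further along the ring.

**Corollary 5.1.1** (Memory threshold). *Let $|A|=3$, $\tau\le R_{\mathrm x}$, $\gamma\ge2/3$ and $\Lambda:=\min\{\bar R/\tau,(1-\gamma)^{-2}\}$. There is a constant $C$, depending only on $\beta$, such that StaQ converges on every MDP if*

$$M\log\tfrac1\beta\ge\log\Lambda+\log\log\Lambda+C,$$

*and fails to converge to $Q^\star$ on some MDP if $M\ge2$ and*

$$M\log\tfrac1\beta\le\log\Lambda-\log\log\Lambda-C.$$

The last row of the table is therefore optimal in memory. The leading term required by CLP is needed only at very low temperatures, with $\tau/R_{\mathrm x}$ of order roughly $1-\gamma$ or below.

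## 6 Discussion and future work

We have determined the memory that StaQ needs up to an additive $O(\log\log\Lambda)$ term, for fixed $\beta$. The gain is asymptotic, and our constants are not optimized. With $\beta=0.95$, $\tau=R_{\mathrm x}$ and three actions, Thm. 4.3 asks for about 295 Q-functions at $\gamma=0.99$, where CLP asks for 265. At $\gamma=0.9999$ the figures are about 390 and 445. The earlier conditions can also be milder when $\tau$ is very small or $\beta$ is very close to 1. The exact dependence on $\beta$, the remaining $\log\log\Lambda$ gap, and the effect of evaluation errors in the new regime are left open.

## A Proofs

### A.1 Standard facts on the Bellman operators

The operator $T^\star$ is a monotone $\gamma$-contraction for $\|\cdot\|_\infty$. If $\mu\propto\exp(f/\tau)$, then

$$p\cdot f-\tau h(p)=\max_{p'}\{p'\cdot f-\tau h(p')\}-\tau D_{\mathrm{KL}}(p;\mu).\tag{4}$$

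The operator $\mathcal N_k:=\sum_{t\ge0}(\gamma P\pi_k)^t$ is monotone and has norm $1/(1-\gamma)$. It satisfies $\mathcal N_kf\ge f$ for $f\ge0$, and for every $f$,

$$\mathcal N_k(T^{\pi_k}f-f)=Q^k-f.\tag{5}$$

### A.2 Proof of Lemma 4.1

*Proof.* Let $X=\log(q/\mu)$. The quantity to bound is $|(p-q)\cdot X|$. Since $\min X\le0$, we have $X\le L-2$.

Every real $x$ satisfies $x-1+e^{-x}\ge x^2/(2+\max\{x,0\})$. For $x\le0$ this is Taylor's inequality, and for $x>0$ it is equivalent to $e^{-x}\ge\frac{2-x}{2+x}$. As $\mathbb E_qe^{-X}=1$, it follows that $\mathbb E_qX^2\le L\,D_{\mathrm{KL}}(q;\mu)$.

Let $t=\epsilon/L$, so that $t|X-\mathbb E_qX|\le1$. The Donsker–Varadhan inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give

$$\pm t(p-q)\cdot X\le D_{\mathrm{KL}}(p;q)+\log\mathbb E_qe^{\pm t(X-\mathbb E_qX)}\le D_{\mathrm{KL}}(p;q)+t^2L\,D_{\mathrm{KL}}(q;\mu).$$

Dividing by $t$ concludes. $\square$

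### A.3 Proof of Theorem 4.2

*Proof.* The assumption gives $M\epsilon\le1/5$ and $\rho\le1/30$. By Bernoulli's inequality, $M(1-b)\ge1-\rho-M\epsilon\ge2/3$. Hence

$$a:=\sum_na_n\le\tfrac32M\epsilon\rho\le\rho.$$

Fix a state and $p\in\Delta(A)$, and let $d=\tau D_{\mathrm{KL}}(p;\pi_k)$. Both $F_j$ and $(F_k-\rho F_{k-M})/(1-\rho)$ are averages of functions bounded by $\bar R$. Thus Lem. 4.1 applies to $q=\pi_k$ and $\mu=\mu_j$ for every $j$:

$$|K_j(p)-K_j(\pi_k)-d|\le\epsilon K_j(\pi_k)+\frac d{3\rho}.\tag{6}$$

By Eq. 4, the function $G_k-\rho G_{k-M}$ is smaller at $p$ than at $\pi_k$ by exactly $(1-\rho)d$. Together with Eq. 6, this yields

$$G_k(p)-G_k(\pi_k)=-(1-\rho)d-\rho\big[K_{k-M}(p)-K_{k-M}(\pi_k)\big]\le-\tfrac23d+\epsilon\rho K_{k-M}(\pi_k).$$

Summing Eq. 6 with the weights $\beta a_n$, whose total is at most $\rho$, gives

$$\beta D_{k-1}(p)\le b\,D_{k-1}(\pi_k)+\big(\rho+\tfrac13\big)d.$$

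We add these two inequalities. Since $D_k=bD_{k-1}+\epsilon\rho K_{k-M}$ and $\rho\le1/3$,

$$G_k(p)+\beta D_{k-1}(p)\le m_k\qquad\text{for all }p.$$

Taking $p=\mu_k$ gives $B_k\le m_k$. Taking $p=\pi_{k-1}$ and using Eq. 2 gives $\beta m_{k-1}\le m_k$. $\square$

### A.4 Proof of Theorem 4.3

*Proof.* Eq. 3 implies the assumption of Thm. 4.2. Define

$$\rho_r=(\beta/r)^M,\quad\delta=3LM\rho_r,\quad\vartheta=(1+\epsilon)^M-1,\quad\tilde a=\sum_na_nr^{-M-n},\quad C=4\bar R\,\frac{1-\gamma}{r-\gamma}.$$

We have $M\epsilon\le\delta\le1/5$, and $M\rho_r\le\delta(1-\gamma)/6$ because $L\ge2/(1-\gamma)$. Bernoulli's inequality gives $M(1-b/r)\ge1-\rho_r-\delta\ge2/3$. Consequently,

$$\frac r{r-\beta}\le\frac{3M}2,\qquad a\le\tilde a\le\tfrac32M\epsilon\rho_r,\qquad\vartheta\le\tfrac65\delta\le\tfrac14,\qquad\vartheta-a\ge\tfrac12M\epsilon,\tag{7}$$

$$\sum_{n\ge M}a_nr^{-M-n}=(1+\vartheta)\rho_r\,\tilde a\le(1-\gamma)\tilde a.\tag{8}$$

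To account for the padding, let $g=R+R_{\mathrm x}+2\gamma\tau\log|A|$, so that $0\le g\le2(1-\gamma)\bar R$. The function $R+\gamma P[\pi_i\cdot q_i-\tau h(\pi_i)]-q_i$ equals $0$ for $i\ge0$ and $g$ for $i<0$. With $i_+=\max\{i,0\}$, averaging gives $R+\gamma PU_i=F_i+\beta^{i_+}g$. Using Eq. 5, for all $j\ge0$ and $i\in\mathbb Z$,

$$\gamma PB_i=T^\star F_i-F_i-\beta^{i_+}g,\qquad\gamma\mathcal N_jP\,G_i(\pi_j)=Q^j-F_i-\beta^{i_+}\mathcal N_jg.\tag{9}$$

Let $x_i=Q^\star-F_i\ge0$. For $j\ge0$, let

$$y_j=Q^j-F_j=\frac{x_j-x_{j+1}}{1-\beta},\qquad\Gamma_j=\gamma\mathcal N_jP\,D_j(\pi_j)\ge0.$$

We prove $\|x_i\|_\infty\le Cr^i$ by induction. For $i\le0$ it holds because $\|x_i\|_\infty\le2\bar R\le C$. Assume it for all $i\le k$, where $k\ge0$.

**Step 1: the correction telescopes.** Let $0\le j\le k$. By Thm. 4.2, $B_{j-M-n}\le\beta^{-M-n}m_j$. Also $\sum_{n<M}a_n\beta^{-M-n}=\vartheta$. Substituting $K_i=B_i-G_i$ in $D_j(\pi_j)$, and then $m_j=G_j(\pi_j)+D_j(\pi_j)$, we get

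$$(1-\vartheta)D_j(\pi_j)\le\vartheta\,G_j(\pi_j)+\sum_{n\ge M}a_nB_{j-M-n}-\sum_{n\ge0}a_nG_{j-M-n}(\pi_j).$$

We apply $\gamma\mathcal N_jP$ and bound the three terms with Eq. 9.

- The first is at most $\vartheta y_j$.
- Since $T^\star F_i\le Q^\star$, we have $\gamma PB_i\le x_i$. By Eq. 8, the second is at most $\tilde aCr^j$.
- We have $F_i-Q^j\le Q^\star-Q^j=x_j-y_j$ and $\beta^{i_+}\mathcal N_jg\le Cr^i$. The third is therefore at most $a(x_j-y_j)+\tilde aCr^j$.

Altogether,

$$0\le(1-\vartheta)\Gamma_j\le(\vartheta-a)\,y_j+3\tilde aCr^j.\tag{10}$$

By Eq. 7, this implies

$$\Gamma_j\le\delta'(x_j-x_{j+1})+6\delta\rho_rCr^j,\qquad0\le\delta':=\frac{\vartheta-a}{(1-\vartheta)(1-\beta)}\le\frac{8\delta}{5(1-\beta)}.\tag{11}$$

**Step 2: comparison with value iteration.** For $j\ge1$, let $\phi=m_j-\beta G_{j-1}(\pi_j)$. By Thm. 4.2,

$$\phi\ge m_j-\beta B_{j-1}\ge\max\{0,\ B_j-\beta B_{j-1}\}.$$

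Hence $\gamma\mathcal N_jP\phi\ge\gamma P(B_j-\beta B_{j-1})$. On the other hand, Eq. 9 and the identity $(1-\beta)Q^j=F_{j+1}-\beta F_j$ give

$$\gamma\mathcal N_jP\phi=\Gamma_j+(F_{j+1}-F_j)-\beta(F_j-F_{j-1}).$$

Thus $W_j:=F_{j+1}-F_j-\gamma PB_j$ satisfies $W_j\ge\beta W_{j-1}-\Gamma_j$. Moreover $W_0\ge0$, because $B_0=0$ and $F_1\ge F_0$. By Eq. 9, $F_{k+1}=T^\star F_k+W_k-\beta^kg$, and so

$$x_{k+1}\le\gamma Cr^k+\frac{r-\gamma}2Cr^k+\sum_{j=0}^k\beta^{k-j}\Gamma_j.\tag{12}$$

**Step 3: closing the induction.** Since $x_i=x_0$ for $i\le0$, summation by parts gives

$$\sum_{j=0}^k\beta^{k-j}(x_j-x_{j+1})=-x_{k+1}+(1-\beta)\sum_{i\ge0}\beta^ix_{k-i}\le-x_{k+1}+\Big(r+\frac{r(1-r)}{r-\beta}\Big)Cr^k.$$

Inserting Eq. 11 into Eq. 12, we obtain $(1+\delta')x_{k+1}\le(1+\delta')Cr^{k+1}$, provided that

$$6\delta\rho_r\frac r{r-\beta}+\delta'\,\frac{r(1-r)}{r-\beta}\le\frac{r-\gamma}2.$$

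By Eq. 3, $\delta(1-\gamma)=\delta(1-r)+\delta(r-\gamma)\le\frac25(r-\gamma)$. The first term is thus at most $9\delta M\rho_r\le\frac32\delta^2(1-\gamma)\le\frac3{25}(r-\gamma)$. The second is at most $\frac85\delta\frac{1-r}{(r-\beta)^2}\le\frac8{25}(r-\gamma)$, again by Eq. 3. The induction is complete.

Finally, Eqs. 10 and 7 give $-y_k\le9\rho_rCr^k\le0.3\,Cr^k$. Hence $0\le Q^\star-Q^k=x_k-y_k\le1.3\,Cr^k$, which implies the stated bound. If $15LM\beta^M<1$, then Eq. 3 holds for $r$ close enough to 1, which proves the last claim. $\square$

### A.5 Proof of Theorem 4.4

*Proof.* Eqs. 4 and 5 with $f=Q^\star$ give

$$Q^\star-Q^k=\gamma\tau\,\mathcal N_kP\,D_{\mathrm{KL}}(\pi_k;\pi^\star).$$

For $k\ge M$, we have $\pi_k\propto\pi^\star e^{-X}$ with $X=\tau^{-1}\sum_iw_i(Q^\star-Q^{k-1-i})\ge0$. Let $\mathrm{Var}_t$ denote the variance under the distribution proportional to $\pi^\star e^{-tX}$. Then

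$$D_{\mathrm{KL}}(\pi_k;\pi^\star)=\int_0^1t\,\mathrm{Var}_t(X)\,dt\le\frac{\|X\|_\infty^2}8.$$

So $z_k=E_k/(8\tau(1-\gamma))$ satisfies $z_k\le\max_{1\le i\le M}z_{k-i}^2$. The upper bound follows by induction over blocks of $M$ iterations.

For the converse, take two actions and a state $s$ where action 1 loops with reward $R_{\mathrm x}$ and action 2 leads to an absorbing state. All other rewards are zero. Then $\pi^\star(s)$ is not uniform, so $E_0>0$. The function $Q^\star-Q^k$ vanishes outside $(s,1)$, so $X(s,2)=0$ and $X(s,1)\ge w_{M-1}E_{k-M}/\tau$. Since $X$ is bounded uniformly in $k$, the two displayed identities give $E_k\ge cE_{k-M}^2$ for some $c>0$ independent of $k$. Iterating proves the claim. $\square$

### A.6 Proof of Theorem 5.1

We first reduce the problem to unregularized dynamics with a margin, and then construct such dynamics. Apart from the notation of Secs. 1 and 3, symbols in this subsection are local.

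#### A.6.1 From cost networks to MDPs

A *network* is a finite set of nodes, each with two or three *options*. An option is an affine form $\ell(J)=c+\sum_{s'}p(s')J(s')$ in the node values, with $p\ge0$ and *mass* $|p|=\sum_{s'}p(s')$. For $\sigma\in(0,1)$, the network is *admissible* if every option satisfies

$$|p|\le1-\sigma/2,\qquad0\le c\le1500(1-|p|),$$

and every node has an option of mass at most $1/2$. A policy $\pi$ over options determines unique values through $J=\pi\cdot\ell(J)$. The resulting option costs lie in $[0,1500]$.

The *initial policy* is uniform at nodes with three options, and equals $(1/3,2/3)$ at nodes with two. A *schedule* is the initial policy followed by a sequence of deterministic policies. Let $\ell_k$ be its option costs at iteration $k$, set to zero before the first iteration, and let $\bar\ell_k=\sum_iw_i\ell_{k-1-i}$. The schedule has *margin* $\chi\in(0,1]$ if, at every node and every iteration after the first, the scheduled option has an average $\bar\ell_k$ smaller than those of the other options by at least $\chi$.

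**Lemma A.1.** *Let $\sigma\ge2(1-\gamma)$, $\tau\le R_{\mathrm x}$ and $\theta:=3000\tau(1-\gamma)/R_{\mathrm x}$. Suppose that an admissible network has a schedule with margin $\chi$, and that $C'\theta\log\frac2{\chi\sigma}\le\chi$ for a sufficiently large absolute constant $C'$. Let $\ell^\circ$ be the option costs of any deterministic policy. Then there is a finite three-action MDP with $|R|\le R_{\mathrm x}$ on which, for all $k$,*

$$E_k\ge\frac\tau\theta\Big(\max_{\text{options}}(\ell_k-\ell^\circ)-\frac\chi4\Big).$$

*Proof.* The states are the nodes, plus one absorbing state per option. Each option is represented by $m$ identical actions, where $m=2$ for the second option of a two-option node and $m=1$ otherwise. Let $u=\frac{R_{\mathrm x}c}{3000(1-|p|)}\in[0,R_{\mathrm x}/2]$. These actions have reward $R_{\mathrm x}-u-\tau\log m$. They lead to $s'$ with probability $p(s')/\gamma$, and otherwise to the option's absorbing state, where all rewards equal $R_{\mathrm x}-u-\tau\log3$. All rewards lie in $[-R_{\mathrm x},R_{\mathrm x}]$.

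Consider a policy that treats identical actions equally, as those of StaQ do, and let $\pi$ be its distribution over options. Substitution in the Bellman equation shows that its Q-function at the nodes is

$$\frac{R_{\mathrm x}}{1-\gamma}-\tau\log m-\frac\tau\theta\,\ell(\tilde J),\qquad\text{where }\tilde J=\pi\cdot\ell(\tilde J)+\theta h(\pi).$$

It therefore suffices to show that the values $\tilde J_k$ of StaQ stay within $\chi/4$ of the values $J_k$ of the scheduled policy $\hat\pi_k$. With $p_{\pi_k}$ the matrix of coefficients averaged under $\pi_k$,

$$\tilde J_k-J_k=(I-p_{\pi_k})^{-1}\big[(\pi_k-\hat\pi_k)\cdot\ell_k+\theta h(\pi_k)\big].$$

At the first iteration the two policies agree and the row sums are at most $5/6$. The error is then at most $6\theta\log3\le\chi/4$.

If the claim holds before iteration $k$, the odds of any other option against the scheduled one are at most $2e^{-\chi/(2\theta)}$. So $\pi_k$ leaves the schedule with probability at most $\zeta=4e^{-\chi/(2\theta)}$, and $|h(\pi_k)|\le3\sqrt\zeta$. The error is at most $\frac2\sigma(1500\zeta+3\theta\sqrt\zeta)\le\chi/4$. $\square$

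#### A.6.2 The network

Implicit constants below depend only on $\beta$. Let $\sigma=c_0\sqrt\rho$ for a small $c_0=c_0(\beta)$, let $n=2M+2$, and let $N$ be a large integer, chosen last. **We renumber the iterations so that the first one is $-n$.** Set

$$\lambda=(1-\sigma)2^{-1/N},\qquad\bar\lambda=\sum_iw_i\lambda^{i+1},\qquad\omega=1-\bar\lambda+\frac\sigma2,$$

$$\nu=\frac{4\sigma\omega}{w_0},\qquad y=\frac{2\nu}{1-w_0},\qquad\kappa=\frac{2(y-\nu)}{w_0\rho}.$$

We have $w_i\le\beta^i$, and $1-\beta\le w_0\le1/(1+\beta)$ since $M\ge2$. For large $N$, it follows that

$$\sigma\le\omega=O(\sigma),\qquad2\nu\le y=O(\sigma^2),\qquad\kappa=O(c_0^2),\qquad n\sigma=O(c_0).$$

All these quantities are as small as needed once $c_0$ is small.

**Starter nodes** $e_{-n},\dots,e_0$. Let $b_j=1000(1-2\sigma)^{j+n}\in[500,1000]$ and $C^j=J(e_j)/b_j$. Node $e_{-n}$ has the constant options $0$ and $1500$. For $j>-n$, node $e_j$ can *pass*, at cost $(1-\sigma)J(e_{j-1})$, or *stop*, at cost $b_j$.

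**Ring nodes** $s_t$ **and trigger nodes** $z_t$, for $1\le t\le N$. We use the rescaled values $Y^t=2^{-t/N}J(s_t)$ and $Z^t=J(z_t)/10$, and write the options of each node in that node's scale. The options of $s_t$ are

$$\mathrm{pass}_t=\begin{cases}\lambda Y^{t-1},&t\ge2,\\ \lambda(Y^N+C^0),&t=1,\end{cases}\qquad\mathrm{stop}_t=1-\omega+Z^t+\lambda^t\,\Xi+\alpha_tC^{-n}.$$

Here $\Xi=\sum_{j=1}^{n-1}(\lambda^{j-1}-\lambda^j)C^{-j}$, and $\alpha_t\in[0,10]$ is fixed below.

For $1\le j\le N$, let $\Pi^j_+=Y^j$ and $\Pi^j_-=\mathrm{pass}_j$. For $-M-1\le j\le0$, let $\Pi^j_+=\Pi_+^{j+N}+C^j$ and $\Pi^j_-=\Pi_-^{j+N}+C^{j-1}$. The options of $z_t$ are

$$\begin{aligned}O_1&=\kappa\Pi_-^{t-M-2}+\beta\kappa\Pi_+^{t-M-1}+y\Pi_+^{t-1},\\O_2&=\kappa\Pi_+^{t-M-2}+\beta\kappa\Pi_-^{t-M-1}+y\Pi_-^{t-1}+y-\nu+C^{-n},\\O_3&=(1-\sigma)Z^t+\sigma(O_1+\omega).\end{aligned}$$

In the original scale, pass options have mass at most $1-\sigma$ and no constant. Stop options, $O_1$ and $O_2$ have mass at most $1/2$. Hence $O_3$ has mass at most $1-\sigma/2$, and its constant is $10\sigma\omega$. The remaining constants also satisfy the required bound, so the network is admissible.

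**Choice of $\alpha_t$.** Temporarily replace every $\mathrm{stop}_t$ by the constant $10$ in the original scale, and evaluate the initial policy. We have $C^{-n}=1$, and $b_j\le J(e_j)\le1000$ by induction on $j$. The maximum principle gives $J(s_t)\le10$, so passing on the ring costs at most $10(1-\sigma)$ in the original scale.

All the $\Pi^j_\pm$ are then at most $14$, so $O_1\le1/2$ and $1\le O_2\le2$. Since $Z^t$ is a convex combination of $O_1$, $O_2$ and $O_1+\omega$, we have $O_1\le Z^t\le2$. Thus $1-\omega+Z^t+\lambda^t\Xi\le4$, and some $\alpha_t\in[0,10]$ makes $\mathrm{stop}_t$ equal to $10\cdot2^{-t/N}$. With this choice, the same values solve the actual network. At iteration $-n$ we therefore have

$$\mathrm{stop}_t-\mathrm{pass}_t\ge5\sigma,\qquad O_2-O_1\ge\tfrac12,\qquad O_3-O_1\ge\sigma\omega.\tag{13}$$

#### A.6.3 The schedule and its costs

Call $t,t+N,t+2N,\dots$ the *firing times* of $t$. At iteration $k>-n$:

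- $e_{-n}$ takes the option $0$, and every other $e_j$ stops if and only if $k\le j$;
- $s_t$ stops if and only if $k$ is a firing time of $t$;
- $z_t$ takes $O_3$ at the firing times of $t$, $O_2$ one iteration before each of them, and $O_1$ otherwise.

From now on, relations between costs hold up to errors that vanish as $N\to\infty$, uniformly in $t$ and $k$.

For $k>-n$ we have $C^j_k=\mathbf 1\{k\le j\}$. For $-n<k\le0$, this gives $Y^t_k=\lambda^t$ and $\Xi_k=1-\lambda^{-k}$. For $k\ge1$, we have $\Xi_k=0$, and $Y^t_k$ is $\lambda^{(t-k)\bmod N}$ times the bounded value of the firing node.

It follows that $\Pi^j_+$ and $\Pi^j_-$ both vanish during the $M+2$ iterations after each of the times $j,j+N,\dots$. At a firing time of $t$, we thus have $O_1=0$, $Z^t=\omega$ and $Y^t=1$. Consequently, for all $k>-n$,

$$(\Pi^j_+-\Pi^j_-)_k=\mathbf 1\{k\in\{j,j+N,\dots\}\},\tag{14}$$

$$(\mathrm{pass}_t-\mathrm{stop}_t)_k=\lambda^{T(k)-k}-\bar\lambda+\frac\sigma2-Z^t_k,\tag{15}$$

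where $T(k)$ is the first firing time of $t$ strictly after $k$.

#### A.6.4 The margin

The *window* of iteration $k$ is $\{k-M,\dots,k-1\}$.

**Starter nodes.** The choice at $e_{-n}$ is clear. At $e_j$ with $j>-n$, the cost of passing minus that of stopping lies in $[500\sigma,2000n\sigma]$ at iterations $-n,\dots,j-1$, and equals $-b_j$ afterwards. Its average is at least $500w_0\sigma$ for $k\le j$. For $k>j$ it is at most $-500w_0+2000n\sigma\le-250w_0$.

**Windows containing $-n$.** Such a window only contains iterations $j\le-M-3$. For those with $j>-n$, we have $\lambda^{T(j)-j}\le\lambda^{M+1}\le\lambda\bar\lambda$. Since $Z^t\ge0$, Eq. 15 is at most $-(1-\lambda)\bar\lambda+\sigma/2\le-\sigma/4$. At these iterations, $O_2-O_1=y-\nu$ and $O_3-O_1=\sigma\omega$. Together with Eq. 13, passing and $O_1$ win by at least $w_0\sigma\omega$.

All other windows are complete and lie after $-n$. We treat them next.

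**Ring nodes.** There are three cases for the average of Eq. 15.

- If $k$ is a firing time, the first term averages to $\bar\lambda$, and $Z^t\le O_1\le2y$ throughout the window. The average is at least $\sigma/2-2y\ge\sigma/4$, so stopping wins.
- If the window contains a firing time, the first term vanishes at iteration $k-1$. The average is at most $\omega-w_0\le-\sigma/4$, so passing wins.
- Otherwise, the first term averages to at most $\lambda\bar\lambda$. The average is at most $-\sigma/4$, so passing wins.

**Trigger nodes.** By Eq. 14, with $T$ ranging over the firing times of $t$,

$$(O_2-O_1)_j=y-\nu+\sum_T\big(\kappa\mathbf 1_{j=T-M-2}-\beta\kappa\mathbf 1_{j=T-M-1}-y\mathbf 1_{j=T-1}\big),$$

$$(O_3-O_1)_j=\sigma\omega+(1-\sigma)\sum_T\big(\omega\mathbf 1_{j=T}-\nu\mathbf 1_{j=T-1}\big).$$

For large $N$, a window meets the terms of at most one $T$.

Consider $O_2-O_1$. The positive $\kappa$ term enters the window first. The two $\kappa$ terms then cancel while both are in the window, because $w_{i+1}=\beta w_i$. At $k=T-1$ the older one has been deleted, and the average is

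$$y-\nu-\beta\kappa w_{M-1}=-(y-\nu)\le-\nu.$$

At every other iteration, the average is at least $y-\nu-w_0y=\nu$.

Now consider $O_3-O_1$. At $k=T$, its average is $\sigma\omega-(1-\sigma)w_0\nu\le-\sigma\omega$. At every other iteration it is at least $\sigma\omega$. Indeed, $\nu\le\omega$, and any other window containing $T-1$ also contains $T$, with a larger weight.

So $O_2$ wins at $T-1$, $O_3$ wins at $T$, and $O_1$ wins otherwise, always by at least $\sigma\omega$.

Returning to the original scale only enlarges these differences. For $N$ large enough, the schedule therefore has margin $\chi=(1-\beta)\sigma^2/2$.

#### A.6.5 Conclusion

We have $\sigma=c_0\sqrt\rho$, $\chi=\Theta(\rho)$ and $\log\frac2{\chi\sigma}=O(M)$. Since $(1-\gamma)\bar R\le3R_{\mathrm x}$, we also have $\theta\le9000\,\tau/\bar R$. The assumptions of Lem. A.1 thus hold when $C_\beta$ is large enough.

Take a deterministic policy that passes wherever possible and chooses $0$ at $e_{-n}$. All its pass options cost $0$. Under the schedule, some pass option costs at least $3/4$ at every iteration: that of $s_1$ for $k\le0$, and that of the successor of the firing node for $k\ge1$. By Lem. A.1,

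$$E_k\ge\frac\tau{2\theta}=\frac{R_{\mathrm x}}{6000(1-\gamma)}$$

at every iteration. $\square$

### A.7 Proof of Corollary 5.1.1

*Proof.* We have $\Lambda\ge1/(1-\gamma)\ge3$. Let $u=M\log(1/\beta)$, and let $C$ be large in terms of $\beta$.

Suppose that $u\ge\log\Lambda+\log\log\Lambda+C$. If $\Lambda=(1-\gamma)^{-2}$, then $\rho<(1-\gamma)^2(1-\beta)/4$ and Thm. 3.1 applies. Otherwise $L\le6\Lambda$. As $ue^{-u}$ decreases for $u\ge1$,

$$15LM\rho\le\frac{90\,(2+C)\,e^{-C}}{\log(1/\beta)}<1,$$

and Thm. 4.3 applies.

Suppose instead that $u\le\log\Lambda-\log\log\Lambda-C$. Then

$$\rho\ge\frac{e^C\log\Lambda}\Lambda\ge e^C\log(1/\beta)\,\frac M\Lambda\ge C_\beta\max\{M\tau/\bar R,\ (1-\gamma)^2\},$$

and Thm. 5.1 applies. $\square$
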